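\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf Optimal noise folding in $\ell_p$-constrained compressive sensing via robust width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}: We study compressive sensing (CS) when a worst-case error, bounded in $\ell_p$ with $p\geq2$, enters a signal in $\R^N$ before $m$ measurements are taken. Gaussian matrices amplify such an error by $\sqrt{N/m}$ for every $p$, and for $p=2$ this cannot be avoided. We construct one multiscale random matrix that breaks this barrier for $p>2$ in every CS space. In particular, bounded noise is amplified only by a constant once $m\gtrsim w\sqrt N\log^2N$, where $w$ is the Gaussian width of the space. For sparse vectors our bound is optimal up to logarithms, for all $p\geq 2$ and among all matrices and decoders. For frequency-sparse signals we go further: for every $p>2$ and every sparsity $s\leq N^{1-\gamma}$, a fixed set of $N^{1-\delta}$ measurements recovers every signal with $\ell_2$ error at most its best $s$-term error, with constant one, plus a polynomially small multiple of its $\ell_p$ approximation error.\\
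{\bf Keywords}: Compressive sensing; Robust width property; Noise folding; Instance optimality; Small-ball method.

\section{Introduction}
Compressive sensing (CS) \cite{crt,d} recovers a structured signal $x^\natural\in\R^N$ from $m\ll N$ linear measurements. The structure is described by a set $\A\subseteq\R^N$ and promoted by a norm $\n{\cdot}_\sharp$. Cahill and Mixon \cite{cm} showed that minimizing this norm is uniformly stable and robust exactly when the measurement matrix $\Phi$ has the robust width property (RWP). Zhou and Yu \cite{zy} carried the equivalence over to errors bounded in $\ell_p$. They also proved that Gaussian matrices succeed for every $p$ once $m\gtrsim w^2$, where $w$ is a Gaussian width; see \cite{dlr} for the sparse case. In these results the error is added after measuring, and $p$ has no influence on the choice of $\Phi$.

Often an error is present beforehand, because the signal has been quantized or because it fits the model only approximately. The data are then
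\begin{align}
y=\Phi(x^\natural+u^\natural)+e,\qquad \n{u^\natural}_{(p)}\leq\varepsilon,\quad \n{e}_2\leq\eta. \label{model}
\end{align}
Here $2\leq p\leq\infty$, $\n{\cdot}_p$ is the usual $\ell_p$ norm, and
$$\n{u}_{(p)}:=N^{1/2-1/p}\n{u}_p .$$
This norm increases with $p$, and equals $\n{u}_2$ when all entries of $u$ have the same modulus. The matching $\ell_p$-constrained program is
\begin{align}
\min_{x,u}\ \n{x}_\sharp\quad\text{subject to}\quad \n{u}_{(p)}\leq\varepsilon,\quad\n{\Phi(x+u)-y}_2\leq\eta. \label{prog}
\end{align}
We say that a matrix and a decoder have \emph{folding factor} $\kappa$ on $\A$ if, for $e=0$, the $\ell_2$ recovery error is at most $\kappa\varepsilon$ for all $x^\natural\in\A$ and all $\n{u^\natural}_{(p)}\leq\varepsilon$. Let $\kappa_p(\A,m)$ be the infimum of $\kappa$ over all matrices with at most $m$ rows and all decoders, which may know $\varepsilon$.

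The loss caused by such errors is known as noise folding. For white noise it is a factor $N/m$ in the signal-to-noise ratio \cite{ae,dltb}. For worst-case noise, which is our subject, the argument of Cohen, Dahmen and DeVore \cite{cdd} gives $\kappa_2(\A,m)\gtrsim\sqrt{N/m}$ as soon as $\A$ contains an orthonormal basis. This is why a uniform $\ell_2/\ell_2$ guarantee requires $m\gtrsim N$. Gaussian matrices suffer the same factor for every $p$ (Remark 2). The closest positive result we know concerns $p=\infty$ and sparsity in a bounded orthonormal system, where random sampling has a bounded folding factor \cite{juv}. Sampling is useless for models that contain localized signals, and for finite $p$ it still loses $(N/m)^{1/p}$.

In this paper we show that $p$ has a decisive influence on this problem. For every CS space, a single random matrix used with (\ref{prog}) has folding factor at most
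\begin{align}
\Big(\frac Nm\Big)^{1/p}\Big(\frac{R}{\sqrt N}+\frac{w\sqrt N}{m}\Big)^{1-2/p} \label{law}
\end{align}
up to logarithms, simultaneously for all $p\geq2$. Here $R\leq\sqrt N$ is an $\ell_1$ radius of the space. Neither term in (\ref{law}) can be removed: the first is needed for low-rank matrices, and the second gives the exact order of $\kappa_p$ for sparse vectors, up to logarithms. For signals that are sparse in frequency we then remove the factor $(N/m)^{1/p}$ as well. With $N^{1-\delta}$ measurements we obtain
\begin{align}
\n{x-\triangle(\Phi x)}_2\leq\sigma_s(x)_2+N^{-\delta}\sigma_s(x)_p\qquad\text{for all }x\in\R^N, \label{inst}
\end{align}
where $p>2$ and $\sigma_s(x)_p$ is the best $s$-term error in $\n{\cdot}_{(p)}$. Without its last term, (\ref{inst}) would contradict \cite{cdd}.

Section 2 adapts RWP to the model (\ref{model}). Section 3 introduces the matrix and proves (\ref{law}). Section 4 contains lower bounds for arbitrary matrices. Section 5 proves (\ref{inst}), and Section 6 concludes. Throughout, $c,C,c_0,C_0,\dots$ are positive absolute constants, $D=1+\lceil\log_2N\rceil$, and $w(K)=\E\sup_{v\in K}\langle g,v\rangle$ for a standard Gaussian vector $g$.

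\section{Folded robust width property}
We work in the framework of Cahill and Mixon.

\begin{definition}(\cite{cm})
The triple $(\R^N,\A,\n{\cdot}_\sharp)$ is a CS space with bound $L$ if $0\in\A$ and, for each $a\in\A$, every $v\in\R^N$ splits as $v=v_1+v_2$ with $\n{a+v_1}_\sharp=\n{a}_\sharp+\n{v_1}_\sharp$ and $\n{v_2}_\sharp\leq L\n{v}_2$.
\end{definition}

\noindent{\bf Example 1} The set $\Sigma_s$ of $s$-sparse vectors, with the $\ell_1$ norm, has bound $\sqrt s$.

\medskip\noindent{\bf Example 2} The set $\mathcal M_r$ of $n\times n$ matrices of rank at most $r$, with the nuclear norm, has bound $\sqrt{2r}$. Here $N=n^2$, and $\ell_p$ norms are taken entrywise.

\medskip\noindent{\bf Example 3} The real form of the discrete Fourier transform is the Hartley matrix $H=H_N$, with entries $N^{-1/2}(\cos+\sin)(2\pi kt/N)$ for $0\leq k,t<N$. It is symmetric and $H^2=I$. The frequency-sparse signals $\Sigma_s^H=\{x:Hx\in\Sigma_s\}$, with the norm $\n{Hx}_1$, have bound $\sqrt s$.

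\medskip
In the usual RWP a vector counts as invisible when its measurements are small. Here it is invisible when its measurements are close to those of a small perturbation.

\begin{definition}
A matrix $\Phi$ has the folded $(p,\rho,\kappa,\beta)$-RWP over the unit ball $B_\sharp$ if
$$\n{v}_2\leq\kappa\n{u}_{(p)}+\beta\n{\Phi(v-u)}_2$$
for all $u,v\in\R^N$ with $\n{v}_2>\rho\n{v}_\sharp$.
\end{definition}

The equivalence theorem of \cite{cm,zy} carries over with their argument, which we recall.

\begin{theorem}
For a CS space with bound $L$, consider the following statements.\\
(a) $\Phi$ has the folded $(p,\rho,\kappa,\beta)$-RWP over $B_\sharp$.\\
(b) For all data of the form (\ref{model}), every solution $(x^\star,u^\star)$ of (\ref{prog}) and every $a\in\A$,
$$\n{x^\star-x^\natural}_2\leq A_0\n{x^\natural-a}_\sharp+A_1\varepsilon+A_2\eta.$$
If $\rho\leq1/(4L)$, then (a) implies (b) with $(A_0,A_1,A_2)=(4\rho,2\kappa,2\beta)$. Conversely, (b) implies (a) with $(\rho,\kappa,\beta)=(2A_0,2A_1,2A_2)$.
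\end{theorem}

\pf $(a)\Rightarrow(b)$: Put $v=x^\star-x^\natural$, $u=u^\natural-u^\star$ and $\sigma=\n{x^\natural-a}_\sharp$. Then $\n{u}_{(p)}\leq2\varepsilon$ and $\n{\Phi(v-u)}_2\leq2\eta$, so we are done unless $\n{v}_2\leq\rho\n{v}_\sharp$. In that case split $v$ as in Definition 1. By minimality,
$$\n{a}_\sharp+\sigma\geq\n{x^\star}_\sharp\geq\n{a}_\sharp+\n{v_1}_\sharp-\n{v_2}_\sharp-\sigma .$$
Hence $\n{v}_\sharp\leq2\sigma+2L\n{v}_2$, and $\n{v}_2\leq2\rho\sigma+\n{v}_2/2$.

$(b)\Rightarrow(a)$: Take $x^\natural=v$, $u^\natural=-u$, $e=-\Phi(v-u)$ and $a=0$. Then $y=0$ and $x^\star=0$, so $\n{v}_2\leq A_0\n{v}_\sharp+A_1\n{u}_{(p)}+A_2\n{\Phi(v-u)}_2$. If $\n{v}_2>2A_0\n{v}_\sharp$, the first term on the right can be absorbed.\qed

\section{Recovery results for dyadic sign matrices}
A dense row collects noise from all $N$ coordinates, while a short row may miss the signal. We therefore use rows of every dyadic length. Block diagonal matrices \cite{eyrw} and subsampling at several rates \cite{pw} have both been used in CS for other purposes.

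\begin{definition}
Let $D\leq m\leq N$, suppose first that $N=2^{D-1}$, and let $\lambda$ be the least power of two with $\lambda\geq DN/m$. For each length $B\in\{1,2,4,\dots,N\}$, assign $N/\lambda$ rows to dyadic intervals of length $B$ as follows.\\
(i) If $B\geq\lambda$, every such interval receives $B/\lambda$ rows.\\
(ii) If $B<\lambda$, then inside each dyadic interval of length $\lambda$ one uniformly random dyadic subinterval of length $B$ receives one row.\\
A row assigned to $I$ has entries $\pm\sqrt{\lambda/|I|}$ with random signs on $I$, and zeros elsewhere. All choices are independent. The resulting dyadic sign matrix $\Phi$ has $DN/\lambda\leq m$ rows. For general $N$, construct it with $2^{D-1}$ columns and keep the first $N$.
\end{definition}

We write
$$\Lambda=D^2N/m,$$
and $v^{>\zeta}$ for the vector obtained from $v$ by setting all entries of modulus at most $\zeta$ to zero. We need the following contraction inequality.

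\begin{lemma}(Maurer \cite{mau})
Let $K$ be compact, and let $f_i:K\to\R$ and $\phi_i:K\to\R^k$ be continuous, with $|f_i(v)-f_i(v')|\leq\n{\phi_i(v)-\phi_i(v')}_2$. For independent random signs $\epsilon_i$ and $\epsilon_{ij}$,
$$\E\sup_{v\in K}\sum_i\epsilon_if_i(v)\leq\sqrt2\,\E\sup_{v\in K}\sum_{i,j}\epsilon_{ij}\phi_i(v)_j .$$
\end{lemma}

The next lemma is the heart of the paper. It says that the large entries of a structured vector can be imitated only by the large entries of the noise. The small entries of the noise have no effect, whatever their total energy. The proof combines Mendelson's small-ball method \cite{men} with a Calder\'on--Zygmund stopping argument.

\begin{lemma}
Let $K\subset\R^N$ be compact with $0\in K$, let $w=w(K)$, and let $\zeta>0$. With probability at least $0.9$, the dyadic sign matrix satisfies $\n{\Phi}_{2\to2}\leq C\sqrt\Lambda$ and, for all $v\in K$ and $u\in\R^N$,
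\begin{align}
\n{v^{>\zeta}}_2^2\leq C\Big(\Lambda\n{u^{>c_0\zeta}}_2^2+\n{\Phi(v-u)}_2^2+\Lambda\zeta w+\frac{Dw^2}{m}\Big). \label{key}
\end{align}
\end{lemma}

\pf After padding with zeros we may assume $N=2^{D-1}$. Then $D\leq\lambda\leq N$ and $\lambda\leq2DN/m$. Let $\Phi_I$ consist of the rows assigned to $I$, and let $v_I$ be the restriction of $v$ to $I$. Put $b=\zeta/8$ and
$$d_B=B/\lambda,\qquad r_B=\max(1,d_B),\qquad\tau_B=bB/\sqrt{r_B}.$$
An interval of length $B$ receives either $r_B$ rows or none, and $d_B$ rows on average. Also $\tau_1=b$ and $\tau_{2B}\leq2\tau_B$. Given $v$, call a dyadic interval $I$ of length $B$
$$\text{\emph{heavy} if }\ \n{v_I}_2>8\tau_B,\qquad\text{\emph{loud} if }\ \n{\Phi_Iv}_2^2>b^2\lambda B/9 .$$
Let $h_B(v)$ and $l_B(v)$ be the numbers of heavy and of loud intervals of length $B$.

\medskip\emph{Step 1: many heavy intervals force many loud ones.} Fix $B$ and drop it from $d,r,\tau$. Write the rows of this level as $\sqrt{\lambda/B}\,g_i$, where $g_i$ is a sign vector on an interval $I_i$. With $\psi(z)=\min(1,(|z|-1)_+)$, define
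$$f_i(v)=\psi\Big(\frac{\n{v_{I_i}}_2}{4\tau}\Big)\Big[\psi\Big(\frac{\langle g_i,v\rangle}{\tau}\Big)-\frac19\Big].$$
The first factor vanishes unless $\n{v_{I_i}}_2>4\tau$, and equals $1$ if $I_i$ is heavy. Given $I_i$, the Paley--Zygmund inequality shows that $|\langle g_i,v\rangle|\geq\n{v_{I_i}}_2/2$ with probability at least $3/16$. So whenever the first factor is nonzero, the bracket has conditional mean at least $3/16-1/9>1/14$. Therefore
$$\E\sum_if_i(v)\geq d\,h_B(v)/14 .$$
If $I$ is not loud, its rows satisfy $\sum_i\langle g_i,v\rangle^2\leq b^2B^2/9=r\tau^2/9$. Since $\psi(z)\leq z^2$, their total contribution to $\sum_if_i(v)$ is not positive. A loud interval contributes at most $r$. Thus, for all $v\in K$,
\begin{align}
d\,h_B(v)\leq14\big(r\,l_B(v)+Z_B\big),\qquad Z_B:=\sup_{v\in K}\sum_i\big(\E f_i(v)-f_i(v)\big)\geq0. \label{count}
\end{align}

To bound $\E Z_B$, symmetrize and apply Lemma 1 conditionally on the rows, with $\phi_i(v)=\sqrt2\,\tau^{-1}(\langle g_i,v\rangle,v_{I_i})$. This gives $\E Z_B\leq4\tau^{-1}\E\sup_{v\in K}\langle\xi,v\rangle$. Here, given the intervals $I_i$, the coordinates of $\xi$ are independent, and each is either zero or a sum of $2r$ independent signs. By Jensen's inequality the expectation can only grow if we replace each sign by $\sqrt{\pi/2}$ times a standard Gaussian variable and fill the zero coordinates with independent Gaussian variables. Hence
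$$\E Z_B\leq4\sqrt{\pi r}\,w/\tau .$$
Now multiply (\ref{count}) by $\tau^2/d$ and sum over $B$. Since $r\tau^2/d=b^2\lambda B$ and $\sqrt r\,\tau/d=b\lambda$, we obtain
\begin{align}
\sum_B\tau_B^2\,h_B(v)\leq126\sum_{I\text{ loud}}\n{\Phi_Iv}_2^2+Z,\qquad\E Z\leq CD\lambda bw\leq C\Lambda\zeta w, \label{sum}
\end{align}
where $Z\geq0$ does not depend on $v$.

\medskip\emph{Step 2: stopping argument.} Suppose that the full interval $I_0$ of length $N$ is not heavy. Every coordinate with $|v_j|>\zeta$ is a heavy singleton, so it lies in a maximal heavy interval $I$. The parent of $I$ is not heavy, so $\n{v_I}_2\leq8\tau_{2|I|}\leq16\tau_{|I|}$. Consequently
\begin{align}
\n{v^{>\zeta}}_2^2\leq256\sum_B\tau_B^2\,h_B(v). \label{cz}
\end{align}

To treat a heavy $I_0$, consider its $r=N/\lambda$ rows, and let
$$Z'=\sup_{v\in K}\frac1r\sum_i\big(\E|\langle g_i,v\rangle|-|\langle g_i,v\rangle|\big)\geq0 .$$
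As in Step 1, $\E Z'\leq Cw/\sqrt r\leq Cw\sqrt{D/m}$. Khintchine's inequality and Cauchy--Schwarz give $\n{v}_2/2\leq\n{\Phi_{I_0}v}_2+Z'$. If $I_0$ is heavy and not loud, then $\n{\Phi_{I_0}v}_2\leq\tau_N/3\leq\n{v}_2/24$, and so $\n{v}_2\leq3Z'$. If $I_0$ is loud, then $\n{v}_2^2\leq8\n{\Phi_{I_0}v}_2^2+8Z'^2$.

Combine these cases with (\ref{sum}) and (\ref{cz}), and apply Markov's inequality to $Z$ and $Z'$. With probability at least $0.95$, all $v\in K$ satisfy
\begin{align}
\n{v^{>\zeta}}_2^2\leq C\Big(\sum_{I\text{ loud}}\n{\Phi_Iv}_2^2+\Lambda\zeta w+\frac{Dw^2}m\Big). \label{loud}
\end{align}

\emph{Step 3: small noise entries cannot make an interval loud.} With probability at least $0.95$ we have $\n{\Phi_I}_{2\to2}\leq C_0\sqrt\lambda$ for all $I$. For a single row this is immediate. Otherwise $B>\lambda\geq D$, and an $r\times B$ sign matrix with $r\leq B$ has norm at most $C_0\sqrt B$ except with probability $2e^{-6B}$ \cite[Theorem 4.4.5]{ver}. There are fewer than $2^D$ intervals, so a union bound suffices. Each level is block diagonal, so this event also gives $\n{\Phi}_{2\to2}\leq C_0\sqrt{\lambda D}\leq C\sqrt\Lambda$.

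Let $I$ be loud, of length $B$. Either $\n{\Phi_Iv}_2\leq2\n{\Phi_I(v-u)}_2$, or
$$b\sqrt{\lambda B}/3<\n{\Phi_Iv}_2\leq2\n{\Phi_Iu}_2\leq2C_0\sqrt\lambda\,\n{u_I}_2 .$$
In the second case $\n{u_I}_2>2c_0\zeta\sqrt B$ with $c_0=1/(96C_0)$, which forces $\n{u_I}_2\leq2\n{u_I^{>c_0\zeta}}_2$. Every coordinate lies in $D$ dyadic intervals, so
$$\sum_{I\text{ loud}}\n{\Phi_Iv}_2^2\leq4\n{\Phi(v-u)}_2^2+16C_0^2\lambda D\,\n{u^{>c_0\zeta}}_2^2 .$$
Together with (\ref{loud}) this proves (\ref{key}).\qed

We can now state the main recovery result for general CS spaces.

\begin{theorem}
Let $T=\rho^{-1}B_\sharp\cap\mathbb S^{N-1}$ be nonempty, let $w=w(T)$, and let $R=\max_{v\in T}\n{v}_1\leq\sqrt N$. Suppose that $C_1Dw^2\leq m\leq N$. With probability at least $0.9$, the dyadic sign matrix has the folded $(p,\rho,\kappa,\beta)$-RWP over $B_\sharp$ simultaneously for all $2\leq p\leq\infty$, with
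$$\kappa=C\,\Lambda^{1/p}\Big(\frac{R+\Lambda w}{\sqrt N}\Big)^{1-2/p},\qquad\beta=C .$$
\end{theorem}

\pf The set $T$ is symmetric, so $w(T\cup\{0\})=w\geq\sqrt{2/\pi}$. In particular $m\geq D$ if $C_1\geq2$. Apply Lemma 2 with $K=T\cup\{0\}$ and $\zeta=c_1/(R+\Lambda w)$. For $v\in T$ we have $1\leq\zeta R+\n{v^{>\zeta}}_2^2$. If $c_1$ is small and $C_1$ is large, (\ref{key}) therefore gives
$$\tfrac12\leq C\Lambda\n{u^{>c_0\zeta}}_2^2+C\n{\Phi(v-u)}_2^2\qquad\text{for all }u\in\R^N.$$
So either $\n{\Phi(v-u)}_2\geq c$, or $\n{u^{>c_0\zeta}}_2^2\geq c/\Lambda$. In the second case
$$\n{u}_{(p)}\geq\big(c_0\zeta\sqrt N\big)^{1-2/p}\,\n{u^{>c_0\zeta}}_2^{2/p}\geq1/\kappa ,$$
also for $p=\infty$. In both cases $1\leq\kappa\n{u}_{(p)}+\beta\n{\Phi(v-u)}_2$. Every $v$ with $\n{v}_2>\rho\n{v}_\sharp$ is a multiple of an element of $T$, so the theorem follows by scaling.\qed

\begin{cor}
With probability at least $0.9$, the dyadic sign matrix with $m\leq N$ and the program (\ref{prog}) satisfy
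$$\n{x^\star-x^\natural}_2\leq L^{-1}\inf_{a\in\A}\n{x^\natural-a}_\sharp+\kappa\varepsilon+C\eta$$
for all data (\ref{model}), in each of the following cases.\\
(i) Any CS space, $p=\infty$ and $m\geq CD^2w\sqrt N$, where $w=w(4LB_\sharp\cap\mathbb S^{N-1})>0$. Here $\kappa=C$.\\
(ii) $\A=\Sigma_s$ and $m\geq CD^2s$. Here $\kappa=CD^{5/2}(s/N)^{1/2-1/p}(N/m)^{1-1/p}$.\\
(iii) $\A=\mathcal M_r$ and $m\geq CD^2n^{3/2}r^{1/2}$. Here $\kappa=C(D^2N/m)^{1/p}$.
\end{cor}

\pf Use Theorems 1 and 2 with $\rho=1/(4L)$. In (i) and (iii) we have $R+\Lambda w\leq C\sqrt N$, where for (iii) we use the standard bound $w\leq C\sqrt{rn}$. The condition $m\geq C_1Dw^2$ holds in these cases because $w\leq\sqrt N$. In (ii) we have $R\leq4\sqrt s$ and $w\leq4\sqrt s\,\E\n{g}_\infty\leq C\sqrt{sD}$.\qed

\noindent{\bf Remark 1} The squared Frobenius norm of $\Phi$ is at most $2DN$. At equal energy, its sensitivity to the measurement error $e$ is thus within a factor $O(\sqrt D)$ of that of a Gaussian matrix. No incoherence is assumed in (iii).

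\section{Lower bounds for arbitrary matrices}
If $v\in\A$ and $\Phi u=\Phi v$, then the signal $v$ without noise and the signal $0$ with noise $u$ produce the same data. Hence every decoder has folding factor
\begin{align}
\kappa\geq\n{v}_2/(2\n{u}_{(p)}). \label{two}
\end{align}
A natural choice of $u$ is the projection of $v$ onto the row space of $\Phi$. To keep its entries small we first reweight the coordinates. The following lemma is a variant of the coherence-reducing reweighting of \cite{clm}.

\begin{lemma}
Let $\Phi$ have at most $m$ rows, and let $0<\tau\leq1$. There is a diagonal matrix $\Theta$ with diagonal entries in $(0,1]$, all but at most $m/\tau$ of them equal to $1$, such that the orthogonal projection $\Pi$ onto the range of $\Theta\Phi^T$ satisfies $\Theta_{jj}^2\Pi_{jj}\leq\tau$ for all $j$. Moreover, $\Phi\Theta\Pi=\Phi\Theta$, and $\n{\Theta\Pi z}_\infty\leq\sqrt\tau\,\n{\Pi z}_2$ for all $z$.
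\end{lemma}

\pf We may assume that the rows of $\Phi$ are independent. Let $\omega\in[\tau,1]^N$ minimize
$$\log\det\big(\Phi\,\mathrm{diag}(\omega)\Phi^T\big)-\tau\sum_j\log\omega_j ,$$
and put $\Theta^2=\mathrm{diag}(\omega)$. The derivative with respect to $\log\omega_j$ is $\Pi_{jj}-\tau$. If $\omega_j<1$, then $\Pi_{jj}\geq\tau$, and this happens at most $m/\tau$ times because $\mathrm{tr}\,\Pi\leq m$. If $\omega_j>\tau$, then $\Pi_{jj}\leq\tau$. If $\omega_j=\tau$, then $\omega_j\Pi_{jj}\leq\tau$ trivially. The last two claims follow from $\Pi\Theta\Phi^T=\Theta\Phi^T$ and $|(\Pi z)_j|\leq\sqrt{\Pi_{jj}}\,\n{\Pi z}_2$.\qed

\begin{theorem}
Let $1\leq m\leq N/4$.\\
(i) For $1\leq s\leq m$ and $2\leq p\leq\infty$, \ $\kappa_p(\Sigma_s,m)\geq cD^{-1}(s/N)^{1/2-1/p}(N/m)^{1-1/p}$.\\
(ii) For $r\geq1$ and $2\leq p<\infty$, \ $\kappa_p(\mathcal M_r,m)\geq(N/m)^{1/p}/(2p)$.\\
(iii) For $s\geq1$ and $2\leq p<\infty$, \ $\kappa_p(\Sigma_s^H,m)\geq c\,(N/m^{2-2/p})^{1/p}$.
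\end{theorem}

\pf (i) Apply Lemma 3 with $\tau=2m/N$. At least $N/2$ indices have $\Theta_{jj}=1$. Among them choose $s$ disjoint sets of size $\lfloor N/(2s)\rfloor\geq N/(4s)$. Form $v$ by putting a random sign at one uniformly random position of each set, independently, and let $u=\Theta\Pi v$. Then $\n{v}_2=\sqrt s$ and $\Phi u=\Phi\Theta v=\Phi v$.

Each $u_i$ is a sum of $s$ independent centered terms, each of the form $\pm\Theta_{ii}\Pi_{ij}$ with $\Theta_{jj}=1$. These terms are bounded by $\Theta_{ii}\sqrt{\Pi_{ii}\Pi_{jj}}\leq\tau$, and
$$\E u_i^2\leq\frac{4s}N\,\Theta_{ii}^2\Pi_{ii}\leq\frac{4s\tau}N\leq2\tau^2 .$$
By the inequalities of Markov and Bernstein, some outcome has $\n{u}_2^2\leq16s\tau$ and $\n{u}_\infty\leq CD\tau$. Then $\n{u}_p\leq CD\,s^{1/p}\tau^{1-1/p}$, and (\ref{two}) gives the claim.

(ii) Let $\Pi$ project onto the row space of $\Phi$. Let $\xi$ be the outer product of two independent random sign vectors in $\R^n$, and put $v=\xi/\sqrt N$ and $u=\Pi v$. Hypercontractivity for polynomials of degree two \cite[Theorem 9.21]{od} gives $\E|\langle\xi,z\rangle|^p\leq p^p\n{z}_2^p$. Hence
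\begin{align}
\E\n{u}_{(p)}^p=\frac1N\sum_j\E|(\Pi\xi)_j|^p\leq\frac{p^p}N\sum_j\Pi_{jj}^{p/2}\leq p^p\,\frac mN . \label{flat}
\end{align}
Now apply (\ref{two}).

(iii) Put $\mu=m^{2-2/p}/N$, and apply Lemma 3 with $\tau=m^{2/p-1}$, so that $m/\tau=\mu N$. Some column $v$ of $H$ has $\n{\Pi v}_2^2\leq m/N$. The vector $u=(I-\Theta)v+\Theta\Pi v$ satisfies $\Phi u=\Phi v$. Since $\n{v}_\infty\leq\sqrt{2/N}$, we have $\n{(I-\Theta)v}_{(p)}\leq\sqrt2\,\mu^{1/p}$. Moreover,
$$\n{\Theta\Pi v}_{(p)}^p\leq N^{p/2-1}\Big(\frac{\tau m}N\Big)^{p/2-1}\frac mN=\mu .$$
Again (\ref{two}) finishes the proof.\qed

Corollary 1 and Theorem 3 determine the optimal folding factor for sparse vectors. For $CD^2s\leq m\leq N/4$ and all $p\geq2$, it equals
$$\Big(\frac sN\Big)^{1/2-1/p}\Big(\frac Nm\Big)^{1-1/p}=\sqrt{\frac Nm}\,\Big(\frac sm\Big)^{1/2-1/p}$$
up to a factor between $cD^{-1}$ and $CD^{5/2}$. On the left, $(s/N)^{1/2-1/p}$ is the value without compression, and $(N/m)^{1-1/p}$ is the price of compressing. Up to logarithms, the output error falls to the level of the input noise at $m=N^{2/3}s^{1/3}$ for $p=4$, and at $m=\sqrt{sN}$ for $p=\infty$. So the condition in Corollary 1(i) is optimal up to logarithms as well.

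\medskip\noindent{\bf Remark 2} Gaussian matrices gain nothing from $p>2$. If $m\leq cN$, a standard Gaussian matrix satisfies $\n{\Phi^Tz}_1\geq N\n{z}_2/2$ for all $z$ with high probability; this is Dvoretzky's theorem for $\ell_1^N$. For a fixed unit vector $v\in\A$, also $\n{\Phi v}_2\leq2\sqrt m$ with high probability. By duality $\Phi v=\Phi u$ for some $u$ with $\n{u}_\infty\leq4\sqrt m/N$. Then (\ref{two}) gives $\kappa\geq\frac18\sqrt{N/m}$ for every $p$ and every decoder.

\medskip\noindent{\bf Remark 3} Suppose that the law of $\ker\Phi$ is invariant under sign changes of the coordinates, as it is for Gaussian matrices, sampling and dyadic sign matrices. Then (\ref{flat}), with $\xi$ a vector of independent signs, bounds $\E\n{\Pi v}_{(p)}^p$ for the constant unit vector $v\in\Sigma_1^H$. So for finite $p$ these ensembles have folding factor at least $(N/m)^{1/p}/(4p)$ on $\Sigma_s^H$, with probability at least $3/4$. The next section beats all of them.

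\section{Recovery results for frequency-sparse signals}
The additional ingredient is that, modulo a matrix of small rank, the Fourier transform is almost bounded on every $\ell_p$. This belongs to the theory of matrix non-rigidity, and the interpolation polynomial below follows Alman and Williams \cite{aw}. Dvir and Liu \cite{dl} proved that Fourier matrices are not rigid, but their statement does not bound the size of the changed entries. Malykhin \cite{mal} connected non-rigidity with approximation of the Walsh system in $L_q$, $q<2$, and Sinai \cite{sin} approximated $N$ trigonometric functions in $L_q$ in dimension $o(N)$; see also \cite{mal2}. By duality such results control one frequency at a time. To control $N^{1-\gamma}$ frequencies at once we need an operator norm bound, which we prove directly.

\begin{lemma}
For every $0<\nu<1$ there is $\delta'>0$ such that, for all large $N$, we have $H_N=P+S$ with $\mathrm{rank}\,P\leq N^{1-\delta'}$ and $\n{S}_{q\to q}\leq N^\nu$ for all $1\leq q\leq\infty$.
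\end{lemma}

\pf By the Schur test it suffices to bound the absolute row and column sums of $S$. Write $\mathrm e(\xi)=e^{2\pi\mathrm i\xi}$. Fix a large integer $Q=Q(\nu)$, and choose $M=Q^n$ with $N\leq M<QN$. Let $F$ be the $N\times M$ matrix with entries $N^{-1/2}\mathrm e(kt/N)$. Then $H_N$ consists of the first $N$ columns of $\mathrm{Re}((1-\mathrm i)F)$. So it is enough to split $F$, at the cost of a factor $2$ in both bounds.

The expansion $t=\sum_{i=0}^{n-1}t_iQ^i$ identifies $\mathbb C^M$ with $(\mathbb C^Q)^{\otimes n}$. Let $W_i$ act as $H_Q$ on the $i$-th factor. For $J\subseteq\{0,\dots,n-1\}$ put $W_J=\prod_{i\in J}W_i$, and let $W$ be the product of all $W_i$. These matrices are commuting symmetric involutions.

\medskip\emph{Step 1: $FW_{J^c}$ has small row and column sums when $J$ is small.} Put $\varphi_j(\xi)=\sum_{l=0}^{Q-1}(H_Q)_{lj}\,\mathrm e(l\xi)$. Every row of $F$ is a tensor product, so
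$$|(FW_{J^c})_{kt}|=N^{-1/2}\prod_{i\notin J}|\varphi_{t_i}(Q^ik/N)| .$$
Summing two geometric series gives
$$|\varphi_j(\xi)|\leq Q^{-1/2}\sum_{\pm}\min\Big(Q,\ \frac1{2\,\mathrm{dist}(\xi\pm j/Q,\mathbb Z)}\Big).$$
Hence the $Q\times Q$ matrix $A_{bj}=\sup\{|\varphi_j(\xi)|:b/Q\leq\xi\leq(b+1)/Q\}$ has row and column sums at most $\Gamma\sqrt Q$, where $\Gamma=C\log Q\geq1$.

Let $b_0,\dots,b_{n-1}$ be the first $n$ base-$Q$ digits of $k/N$. Then $|\varphi_{t_i}(Q^ik/N)|\leq A_{b_it_i}$. These digits determine $k$, because $M\geq N$. So $\sqrt N\,|FW_{J^c}|$ is dominated entrywise by a submatrix of a Kronecker product of $n-|J|$ copies of $A$ and $|J|$ all-ones matrices. The row and column sums of $|FW_{J^c}|$ are therefore at most
\begin{align}
N^{-1/2}(\Gamma\sqrt Q)^{n-|J|}Q^{|J|}\leq\sqrt Q\,\Gamma^nQ^{|J|/2}. \label{rows}
\end{align}

\emph{Step 2: up to small rank, $W$ is a combination of $W_J$ with small $J$.} Let $X=\sum_i(I-W_i)/2$, so that $W=(-1)^X$. The eigenvalues of $X$ have the binomial distribution with parameters $n$ and $\alpha$, where $\alpha$ is the proportion of negative eigenvalues of $H_Q$. Put $j_0=\lceil(\alpha-\nu/2)n\rceil$, $d=\lfloor\nu n\rfloor$ and
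$$Y=(-1)^{j_0}\sum_{r=0}^d(-2)^r\binom{X-j_0I}{r}.$$
By the binomial theorem, $Y=W$ on each eigenspace of $X$ with eigenvalue $j\in\{j_0,\dots,j_0+d\}$. This covers all $j$ with $|j-\alpha n|\leq\nu n/2$. Hoeffding's inequality gives
$$\mathrm{rank}(I-WY)\leq2Me^{-\nu^2n/2}=2M^{1-\nu^2/(2\log Q)} .$$
Expand $Y=\sum_{|J|\leq d}c_JW_J$. Each linear factor $X-lI$ in the binomial coefficients has $|l-n/2|\leq n$, so its coefficients in terms of $I,W_0,\dots,W_{n-1}$ have absolute sum at most $2n$. Thus $\sum_J|c_J|\leq\sum_r(4n)^r/r!\leq e^{4n}$.

\medskip Finally write
$$F=F(I-WY)+\sum_{|J|\leq d}c_J\,FW_{J^c}.$$
The first term has the required rank. By (\ref{rows}), the second has absolute row and column sums at most $\sqrt Q\,(e^4\Gamma Q^{\nu/2})^n$. If $Q$ is so large that $e^4\Gamma\leq Q^{\nu/4}$, this is at most $\sqrt Q\,M^{3\nu/4}=o(N^\nu)$.\qed

Recall that $\sigma_s(x)_p=\min_{a\in\Sigma_s^H}\n{x-a}_{(p)}$. In the following theorem, Lemma 4 handles the small entries of the recovery error and Lemma 2 handles the large ones.

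\begin{theorem}
Let $2<p\leq\infty$ and $0<\gamma<1$. There are $\delta>0$ and $N_0$, depending only on $p$ and $\gamma$, with the following property. For $N\geq N_0$ and $1\leq s\leq N^{1-\gamma}$, there are a matrix $\Phi$ with $m\leq N^{1-\delta}$ orthonormal rows and a decoder $\triangle:\R^m\to\Sigma_s^H$ such that
$$\n{x-\triangle(\Phi x+e)}_2\leq\sigma_s(x)_2+N^{-\delta}\sigma_s(x)_p+N^\gamma\n{e}_2$$
for all $x\in\R^N$ and $e\in\R^m$. The decoder solves one convex program and then thresholds. It needs no knowledge of the noise levels.
\end{theorem}

\pf Since $\sigma_s(x)_p$ increases with $p$, we may assume $p\leq4$. Put
$$\theta=\frac12-\frac1p\in\Big(0,\frac14\Big],\qquad\nu=\frac{\gamma\theta^2}4,\qquad\zeta=N^{\gamma\theta/2-1/2}.$$
We take $N$ large throughout. Let $\n{z}_{[s]}$ be the $\ell_2$ norm of the $s$ entries of $z$ of largest modulus. This is a norm, and $\n{z}_{[s]}\leq s^\theta\n{z}_p$.

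Let $K=\{g:\n{Hg}_1\leq\sqrt s\}$, so that $w(K)\leq C\sqrt{sD}$. Fix a dyadic sign matrix $\Phi_0$ with at most $m_0=\lceil N^{1-\nu}\rceil$ rows for which Lemma 2 holds with these $K$ and $\zeta$. Here $\Lambda\leq D^2N^\nu$. Write $H=P+S$ as in Lemma 4. Let the rows of $\Phi$ be an orthonormal basis of the span of the rows of $\Phi_0$ and $P$. Then $m\leq m_0+N^{1-\delta'}$, and for all $h$,
\begin{align}
\n{Ph}_2\leq2N^\nu\n{\Phi h}_2,\qquad\n{\Phi_0h}_2\leq CDN^{\nu/2}\n{\Phi h}_2 . \label{dom}
\end{align}

\emph{Step 1: a robust width inequality.} We claim that for all $g,u\in\R^N$ and $h=g+u$,
\begin{align}
\n{Hh}_{[s]}\leq N^{-\nu}\,\mathcal E(g,u),\qquad\mathcal E(g,u):=\frac{\n{Hg}_1}{\sqrt s}+\n{u}_{(p)}+N^{3\nu}\n{\Phi h}_2 . \label{rw}
\end{align}
By scaling, assume $\n{Hg}_1/\sqrt s+\n{u}_{(p)}=1$, so that $g\in K$. Since $p-2\geq4\theta$ and $8\nu\leq\gamma/8$, we have
$$\n{u^{>c_0\zeta}}_2^2\leq(c_0\zeta\sqrt N)^{2-p}\leq CN^{-8\nu},\qquad\zeta w(K)\leq C\sqrt D\,N^{-8\nu},\qquad\frac{Dw(K)^2}{m_0}\leq CD^2N^{-7\nu}.$$
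So (\ref{key}), applied to $g$ and $-u$, gives
$$\n{g^{>\zeta}}_2\leq C\n{\Phi_0h}_2+N^{-3\nu}.$$
The remainder $h'=h-g^{>\zeta}$ satisfies $\n{h'}_{(p)}\leq\zeta\sqrt N+1\leq2N^{\gamma\theta/2}$. Since $\gamma\theta/2\geq8\nu$,
$$\n{Sh'}_{[s]}\leq N^\nu(s/N)^\theta\n{h'}_{(p)}\leq2N^{-7\nu}.$$
Now $Hh=Ph+Sg^{>\zeta}+Sh'$. Using (\ref{dom}), we conclude that
$$\n{Hh}_{[s]}\leq CDN^{3\nu/2}\n{\Phi h}_2+N^{-2\nu}+2N^{-7\nu},$$
which implies (\ref{rw}).

\medskip\emph{Step 2: the convex program.} Given $y=\Phi x+e$, let $(g^\star,u^\star)$ minimize
$$\frac{\n{Hg}_1}{\sqrt s}+3\n{u}_{(p)}+N^{3\nu}\n{\Phi(g+u)-y}_2 .$$
Write $x=a+u_0$ with $a\in\Sigma_s^H$ and $\n{u_0}_{(p)}=\sigma_s(x)_p$. Put $g=g^\star-a$, $u=u^\star-u_0$ and $h=g+u=g^\star+u^\star-x$. Since $Ha$ is $s$-sparse,
$$\n{Hg^\star}_1\geq\n{Ha}_1+\n{Hg}_1-2\sqrt s\,\n{Hg}_{[s]} .$$
Comparing the objective at $(g^\star,u^\star)$ and at $(a,u_0)$ therefore gives
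$$\mathcal E(g,u)+2\n{u}_{(p)}\leq2\n{Hg}_{[s]}+6\sigma_s(x)_p+2N^{3\nu}\n{e}_2 .$$
By (\ref{rw}), $\n{Hg}_{[s]}\leq\n{Hh}_{[s]}+\n{u}_2\leq N^{-\nu}\mathcal E(g,u)+\n{u}_{(p)}$. Hence $\mathcal E(g,u)\leq12\sigma_s(x)_p+4N^{3\nu}\n{e}_2$, and a second use of (\ref{rw}) gives
$$t:=\n{Hh}_{[s]}\leq12N^{-\nu}\sigma_s(x)_p+4N^{2\nu}\n{e}_2 .$$

\emph{Step 3: thresholding.} Put $z=Hx$ and $z'=H(g^\star+u^\star)=z+Hh$. Let $\Omega$ and $\Omega'$ index the $s$ largest entries of $z$ and of $z'$, and define $\triangle(y)=Hz'_{\Omega'}$. Then
$$\n{z_{\Omega\setminus\Omega'}}_2\leq\n{z'_{\Omega\setminus\Omega'}}_2+t\leq\n{z'_{\Omega'\setminus\Omega}}_2+t\leq\n{z_{\Omega'\setminus\Omega}}_2+2t .$$
Including the entries outside $\Omega\cup\Omega'$ on both sides gives $\n{z-z_{\Omega'}}_2\leq\n{z-z_\Omega}_2+2t$. Therefore
$$\n{x-\triangle(y)}_2=\n{z-z'_{\Omega'}}_2\leq\sigma_s(x)_2+3t .$$
The theorem follows with $\delta=\frac12\min(\nu,\delta')$.\qed

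\begin{cor}
Let $x_s$ be a best approximation of $x$ from $\Sigma_s^H$ in $\ell_2$. In the setting of Theorem 4,
$$\n{x-\triangle(\Phi x)}_2\leq(1+N^{-\delta/2})\,\n{x-x_s}_2$$
holds simultaneously for all $x$ with $\n{x-x_s}_{(p)}\leq N^{\delta/2}\n{x-x_s}_2$.
\end{cor}

\pf Use $\sigma_s(x)_p\leq\n{x-x_s}_{(p)}$ in Theorem 4.\qed

For $p=4$ the hypothesis says that the kurtosis of the residual is at most $N^{2\delta}$. So for frequency-sparse signals, the impossibility of uniform $\ell_2/\ell_2$ recovery is caused entirely by residuals with polynomially large spikes in time.

\section{Conclusion}
For noise that precedes the measurement, the exponent $p$ determines how one should measure. We proved a folded RWP for one multiscale matrix in every CS space. Up to logarithms, it gives the optimal folding factor for sparse vectors for all $p\geq2$, and for low-rank matrices for fixed finite $p$ and $m\gtrsim n^{3/2}r^{1/2}\log^2n$. For frequency-sparse signals, polynomial compression with a bounded folding factor is possible for every $p>2$, although it is impossible for $p=2$.

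Two gaps remain. We have not determined the exact logarithmic factors. Also, the exponent $\delta$ produced by the proof of Theorem 4 is very small, so that theorem is an asymptotic statement. For finite $p$, the number of measurements it needs lies between order $N^{p/(2p-2)}$, by Theorem 3(iii), and $N^{1-\delta}$.

\end{document}
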